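\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\supp}{\operatorname{supp}}

\begin{document}
\title{Uniform Approximation of Single-input Systems by Lower Triangular Forms near a Linearly Controllable Equilibrium}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper considers smooth single-input affine systems with a controllable linearization at an equilibrium. It determines which of them are, on some fixed neighborhood of the equilibrium, uniform limits of systems that take a lower triangular form in one chart covering that neighborhood. In dimension four and higher, all of them are. In dimension three, such an approximation exists if and only if the classical involutivity condition holds along one explicit surface. Whenever the approximation exists, the approximating forms can be given any prescribed type at the equilibrium, in the sense of Zhang and Sun. They can also be chosen analytic and differentially flat, with any type of finite order. In dimension three, approximation by forms without singular points is possible only for feedback linearizable systems.
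\end{abstract}

\section{Introduction}

A large part of constructive nonlinear control deals with lower triangular forms
\begin{equation}\label{tri}
\begin{aligned}
\dot x_i&=f_i(x_1,\dots,x_{i+1}),\qquad i=1,\dots,n-1,\\
\dot x_n&=f_n(x)+g_n(x)u,\qquad g_n\ne0 .
\end{aligned}
\end{equation}
Design methods are available when the derivatives $\partial f_i/\partial x_{i+1}$ are nonzero \cite{Kor}, and in many singular cases where they vanish somewhere \cite{CP,LQ}. One would therefore like to know how many of the systems
\begin{equation}\label{sys}
\dot\xi=F(\xi)+G(\xi)u,\qquad \xi\in\R^n,\quad u\in\R,
\end{equation}
can be represented in this way.

Exact representation has been studied at length. The nonsingular case is feedback linearization \cite{JR,HSM}. \v{C}elikovsk\'y and Nijmeijer \cite{CN} treated the singular case, and Cheng and Lin \cite{CL} and Respondek \cite{Res} treated $p$-normal forms. Zhang and Sun \cite{ZS} divided the forms \eqref{tri} into invariant types and gave conditions for equivalence to each type. All these criteria involve identities that must hold on an open set. For instance, any system equivalent to \eqref{tri} satisfies
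\begin{equation}\label{inv}
G\wedge[G,F]\wedge[G,[G,F]]=0 .
\end{equation}
Exact equivalence is thus exceptional when $n\ge3$. For linearization, neither dynamic feedback \cite{Rou} nor merely continuous transformations \cite{BP} make it generic.

This has led to a literature on approximate linearization, surveyed in \cite{GS}. The error is made of high order at a point \cite{Kre} or along the equilibria \cite{Hau,HSK}, or it is estimated in terms of the failure of involutivity \cite{BH}; see also \cite{Vra}. Such bounds become small when the region shrinks or when the system is nearly involutive. We ask instead whether the error can be made arbitrarily small \emph{with the system and the region both fixed}. We have found no earlier answer to this question for single-input systems at an equilibrium.

Assume that $F(0)=0$ and that the linearization at the origin is controllable. Errors are measured in the uniform norm of $(F,G)$, and one triangularizing chart must cover the whole region. We prove the following.
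\begin{enumerate}
\item If $n\ge4$, the system is a limit of lower triangular forms on some fixed neighborhood of the origin. No integrability condition is needed (Theorem \ref{high}).
\item If $n=3$, the same holds if and only if \eqref{inv} is satisfied, near the origin, on the surface formed by the integral curves of $G$ through the equilibria (Theorem \ref{three}).
\item If $n=3$ and the approximating forms have no singular points, the system is itself feedback linearizable (Theorem \ref{rigid}). Singular forms therefore approximate strictly more systems than nonsingular ones.
\item Whenever approximation is possible, it is possible with any prescribed type of \cite{ZS} at the origin (Theorem \ref{types}). In particular, for $n\ge4$ the system is a limit of analytic systems that are flat in the sense of \cite{FLMR} (Corollary \ref{flat}).
\end{enumerate}

The use of fine corrugations to satisfy a differential constraint comes from the work of Nash \cite{Nash} and from Gromov's convex integration \cite{Gro}. The corrector in Lemma \ref{link} is a standard device of averaging theory \cite{BM}. The difficulty here is that averaging needs a phase that keeps moving. Near a controllable equilibrium there are closed trajectories, so no function increases along all trajectories. We use staircase coordinates whose steps are corrugated in several directions and avoid the points where all the phases stop.

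Section II states the problem and gives a preliminary normal form. Section III constructs the approximations. Section IV treats dimension three, Section V deals with types, and Section VI concludes.

\section{Problem Formulations}

Smooth means $C^\infty$. Throughout the paper, \eqref{sys} is smooth near the origin, $F(0)=0$, and the pair $(DF(0),G(0))$ is controllable. We take $n\ge3$, since for $n\le2$ rectifying $G$ already gives \eqref{tri}.

\begin{definition}\label{deftri}
Let $Q\subset\R^n$ be compact. A smooth system $(\tilde F,\tilde G)$ is \emph{lower triangular on $Q$} if a diffeomorphism $x=T(\xi)$, from a neighborhood of $Q$ onto an open set, transforms it into \eqref{tri}. Here $f_i$ is smooth on $\R^{i+1}$ for $i<n$, and $g_n$ has no zero on $T(Q)$. The system is \emph{regular} if, in addition, no $\partial f_i/\partial x_{i+1}$, $i<n$, has a zero on $T(Q)$.
\end{definition}

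We do not impose the usual condition $\partial f_i/\partial x_{i+1}\not\equiv0$. Theorem \ref{types} shows that adding it does not change the answer to the following problem.

\begin{definition}
System \eqref{sys} is \emph{approximable on $Q$} if, for each $\varepsilon>0$, there is a system $(\tilde F,\tilde G)$ that is lower triangular on $Q$ and satisfies
\begin{equation}\label{close}
|\tilde F-F|+|\tilde G-G|<\varepsilon\quad\text{on }Q .
\end{equation}
It is \emph{locally approximable} if this holds for some compact neighborhood $Q$ of the origin.
\end{definition}

\begin{remark}
Let $C$ be a Lipschitz constant of $F$ and $G$ on $Q$, and put $\Lambda=\int_0^t(1+|u|)$. By Gronwall's inequality, the two systems in \eqref{close}, with the same initial state and input, have trajectories that differ by at most $\varepsilon\Lambda e^{C\Lambda}$ while both remain in $Q$. The choice of norm matters, because \eqref{inv} is preserved under $C^2$ limits.
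\end{remark}

Local approximability is invariant under changes of coordinates. It is also invariant under feedback, because $(\tilde F+\alpha\tilde G,\beta\tilde G)$, with $\beta\ne0$, is lower triangular in the same chart as $(\tilde F,\tilde G)$. Put $m=n-1$. After rectifying $G$, we may therefore consider
\begin{equation}\label{red}
\dot z=X(z,w),\qquad \dot w=u,\qquad z\in\R^m .
\end{equation}
Up to feedback, this form survives any change of the coordinates $z$, and any replacement of $w$ by a function with nonzero $w$-derivative.

\begin{lemma}\label{normal}
Near the origin, \eqref{sys} is feedback equivalent to \eqref{red} with
\begin{equation}\label{nf}
X_j=-a_j(z_m)z_j+w\,h_j(z,w)\quad(j<m),\qquad X_m=w,
\end{equation}
where the $a_j$ are smooth and positive and the $h_j$ are smooth.
\end{lemma}

\begin{proof}
The pair $(\partial_zX,\partial_wX)(0)$ is controllable, and all controllable single-input pairs of the same size are feedback equivalent. We may thus assume that the linear part of $X$ is
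\[
(-l_1z_1+w,\ \dots,\ -l_{m-1}z_{m-1}+w,\ w)
\]
with distinct $l_j\in(1,2)$. Take $X_m$ as the new $w$.

The field $V=X(\cdot,0)$ now has the first integral $z_m$. Regard it as a field in $z'=(z_1,\dots,z_{m-1})$ with parameter $z_m$. Its zero and its simple eigenvalues depend smoothly on $z_m$. An affine change of $z'$ depending on $z_m$ therefore gives
\[
V_j=-a_j(z_m)z_j+R_j(z),\qquad R_j=O(|z'|^2),
\]
where the $a_j$ take values in a compact subset of $(1,2)$.

We finish with Sternberg's argument for contractions \cite{Ste}. Let $\varphi_t$ be the flow of $V$. By induction in the variational equations, the $z'$-part of $\varphi_t(z)$ and each of its derivatives in $z$ are $O(e^{-t})$, uniformly near the origin. Hence $R_j\circ\varphi_t$ and its derivatives are $O(e^{-2t})$, and
\[
\zeta_j=z_j+\int_0^\infty e^{a_j(z_m)t}R_j(\varphi_t(z))\,dt
\]
is smooth. It satisfies $\zeta_j=z_j+O(|z'|^2)$ and $V\zeta_j=-a_j\zeta_j$. The coordinates $(\zeta_1,\dots,\zeta_{m-1},z_m)$ give \eqref{nf}.
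\end{proof}

\section{Approximation by Lower Triangular Forms}

Subsection A shows how successive approximations can be combined. Subsection B makes one equation triangular. Subsection C treats all the equations when $n\ge4$.

\subsection{Moving Coordinates}

Fix an interval $I=[-r,r]$. A \emph{family} is a smooth map $X:\R^m\times I\to\R^m$. It acts on functions by differentiation in $z$. For $i<m$, the component $X_i$ is \emph{triangular} if it depends only on $z_1,\dots,z_{i+1}$. Let $\mathcal T$ be the class of families for which $X_1,\dots,X_{m-1}$ are all triangular.

\begin{definition}
\emph{Moving coordinates} are given by a smooth map $U:\R^m\times I\to\R^m$ such that every $U(\cdot,w)$ is a diffeomorphism of $\R^m$. Their \emph{slope} $\sigma_U$ and the transformed family $U_*X$ are defined by
\[
\partial_wU+(D_zU)\sigma_U=0,\qquad (U_*X)(U(z,w),w)=D_zU(z,w)\,X(z,w).
\]
A family $X$ \emph{reduces to} a class $\mathcal C$ if, for every compact $K\subset\R^m$ and every $\varepsilon>0$, there are a family $\tilde X$ and moving coordinates $U$ such that $U_*\tilde X\in\mathcal C$ and
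\begin{equation}\label{small}
|\tilde X-X|<\varepsilon,\qquad|\sigma_U|<\varepsilon\qquad\text{on }K\times I .
\end{equation}
\end{definition}

\begin{lemma}\label{trans}
(i) If $X$ reduces to $\mathcal C$ and every member of $\mathcal C$ reduces to $\mathcal C'$, then $X$ reduces to $\mathcal C'$.

(ii) If $X$ reduces to $\mathcal T$, then \eqref{red} is approximable on every compact subset of $\R^m\times(-r,r)$.
\end{lemma}

\begin{proof}
(i) Choose $\tilde X$ and $U$ for the first reduction, with tolerance $\varepsilon/2$, and put $Y=U_*\tilde X$. Choose $\tilde Y$ and $U'$ for the reduction of $Y$ on the compact set $U(K\times I)$. The composite coordinates $U'(U(z,w),w)$ have slope $\sigma_U+(D_zU)^{-1}\sigma_{U'}$. They transform $\tilde X+(D_zU)^{-1}(\tilde Y-Y)$ into $U'_*\tilde Y$. Since $U$ is already fixed, both added terms are smaller than $\varepsilon/2$ when the second tolerance is small enough.

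(ii) Put $\tilde F=(\tilde X,0)$ and $\tilde G=(\sigma_U,1)$. The chart $T=(U,w)$ sends these fields to $(U_*\tilde X,0)$ and $\partial/\partial x_n$. This is of the form \eqref{tri}.
\end{proof}

\subsection{Making One Equation Triangular}

To make the $k$th equation triangular, we replace $z_{k+1}$ by a staircase function of $z_{k+1}$ plus a small multiple of $\dot z_k$. On the flat parts of the staircase, a periodic function of the new coordinate then recovers $\dot z_k$ with a small error. On the steps the error is large. Trajectories spend little time there, however, so this error can be absorbed by a small change of $z_k$.

\begin{lemma}\label{link}
Let $1\le k<m$, and let $X$ be a family with the following properties.
\begin{enumerate}
\item[(i)] $X_1,\dots,X_{k-1}$ are triangular.
\item[(ii)] $X_k=A+\chi B$, where $A$ and $\chi$ are smooth functions of $z_1,\dots,z_{k+1}$, and $B$ is a smooth function of $(z,w)$.
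\item[(iii)] The vector $\hat X=(X_j)_{j\ne k}$ is nonzero whenever $z\in\supp\chi$, $z_{k+1}\ne0$ and $w\in I$.
\end{enumerate}
Then, for every compact $K$ and every $\varepsilon>0$, there are $\tilde X$ and $x=U(z,w)$ satisfying \eqref{small} such that the first $k$ components of $U_*\tilde X$ are
\[
X_1(x),\ \dots,\ X_{k-1}(x),\quad A(x)+M\chi(x)\sin(Nx_{k+1})
\]
for some constants $M,N>0$. Moreover, $x_j=z_j$ and $\tilde X_j=X_j$ for $j>k+1$.
\end{lemma}

\begin{proof}
Write $s=z_{k+1}$. Cutting $B$ off outside $K$, we may assume that it has compact support. We choose three small parameters $\lambda,\tau,\eta\in(0,1)$, in this order. The symbol $O(\cdot)$ refers to bounds on $K\times I$ with constants independent of all three. The symbol $o(1)$ refers to $\eta\to0$ with $\lambda$ and $\tau$ fixed. We require $\lambda|\partial_sB|\le1/2$, and put
\[
\delta=\lambda^2,\qquad M=1/\lambda,\qquad N=2\pi/\delta .
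\]

\emph{Step 1: the staircase.} For $\theta=(\theta_i)_{i\ne k}\in\R^{m-1}$, let
\[
\phi(\theta)=\theta_{k+1}-\sum_{i\ne k,k+1}2^i\sin\theta_i .
\]
Choose an integer $J$ such that $|s|\le(J-1)\delta$ on $K$, and set $c_j=(j-\frac12)\delta$ for $-J<j\le J$. Define $\theta^j(z)$ by
\[
\theta^j_{k+1}=(s-c_j)/\eta,\qquad \theta^j_i=z_i/\eta\quad(i\ne k,k+1).
\]
These phases depend on neither $z_k$ nor $w$. Let $H$ be smooth and nondecreasing, with $H=0$ on $(-\infty,-\tau]$ and $H=1$ on $[\tau,\infty)$. Put
\[
\ell=\sum_jH(\phi(\theta^j))-J,\qquad
\Psi=s+\lambda B+(2\pi-\delta)\ell+\sqrt\eta\sum_j\arctan\phi(\theta^j),
\]
and define $x_{k+1}=\Psi/N$.

The term $H(\phi(\theta^j))$ passes from $0$ to $1$ within a distance of order $\eta$ from $s=c_j$. For small $\eta$, at most one of these terms is not an integer at any given point, and $|s-\delta\ell|\le\delta$ on $K$. Taking also $J\sqrt\eta\le\delta$, we obtain
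\begin{equation}\label{stair}
\Psi=2\pi\ell+\lambda B+O(\delta),\qquad x_{k+1}=s+O(\delta).
\end{equation}
Choose $\rho\in C_c^\infty(\{s\ne0\})$ equal to $1$ on $K\cap\{|s|\ge\delta/4\}$, and define
\[
e(\theta,z,w)=M\rho\chi\,\bigl[\sin\bigl(2\pi H(\phi(\theta))+\lambda B\bigr)-\sin(\lambda B)\bigr].
\]
We have $|c_j|\ge\delta/2$, $M\delta=\lambda$ and $M\sin(\lambda B)=B+O(\lambda^2)$. Thus \eqref{stair} gives
\begin{equation}\label{decode}
M\chi\sin\Psi=\chi B+\sum_je(\theta^j,z,w)+O(\lambda).
\end{equation}

\emph{Step 2: the error has small averages.} The function $\phi$ is nonconstant on every line $\theta+tc$ with $c\ne0$. Indeed, if $c_{k+1}\ne0$, it is unbounded on the line. Otherwise, let $i$ be the largest index with $c_i\neq0$. The frequency $|c_i|$ then occurs with amplitude at least $2^i-\sum_{1\le l<i}2^l>0$.

It follows that the measure of
\[
\{t\in[0,1]:|\phi(\theta+tc)|\le\tau\}
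\]
tends to zero with $\tau$, uniformly for all $\theta$ and for $c$ in a compact set not containing $0$. To see this, take a sequence that violates the claim. Along it $\theta_{k+1}$ is bounded, and the other $\theta_i$ may be reduced modulo $2\pi$. A subsequence converges to a line on which $\phi$ has a zero set of positive measure. This is impossible for a nonconstant analytic function.

By (iii), $\hat X$ ranges over such a compact set on $\supp(\rho\chi)\times I$. Also, $e$ is bounded independently of $\tau$, and it vanishes when $|\phi(\theta)|\ge\tau$. We can therefore fix $\tau$ so that
\[
\bar e(\theta,z,w)=\int_0^1e(\theta+t\hat X(z,w),z,w)\,dt
\]
satisfies $|\bar e|\le\lambda$ everywhere.

\emph{Step 3: the corrector.} Put
\[
\Xi(\theta,z,w)=-\int_0^1(1-t)\,e(\theta+t\hat X(z,w),z,w)\,dt .
\]
Integration by parts gives $\hat X\cdot\nabla_\theta\Xi=e-\bar e$. The functions $\Xi$ and $\bar e$ have compact support in $z$, are periodic in $\theta_i$ for $i\ne k+1$, and vanish for $|\theta_{k+1}|\ge R$, where $R$ does not depend on $\eta$. In particular, all derivatives of $\Xi$ are bounded. Define
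\[
x_k=z_k+\eta\sum_j\Xi(\theta^j,z,w),\qquad x_i=z_i\quad(i\ne k,k+1).
\]
For small $\eta$, the layers $|s-c_j|\le R\eta$ are disjoint. By \eqref{decode},
\begin{equation}\label{almost}
Xx_k=X_k+\sum_j(e-\bar e)(\theta^j,z,w)+o(1)=A(z)+M\chi(z)\sin\Psi+O(\lambda)+o(1).
\end{equation}

\emph{Step 4: invertibility and slope.} Write $\partial_k$ for $\partial/\partial z_k$. Uniformly on $\R^m\times I$,
\[
\partial_kx_k=1+o(1),\qquad\partial_wx_k=o(1),\qquad\partial_k\Psi=\lambda\partial_kB,\qquad\partial_w\Psi=\lambda\partial_wB .
\]
We have $\partial_s\Psi\ge1/2$ everywhere. On the layers, the arctangent terms make $\partial_s\Psi$ at least a positive constant times $\eta^{-1/2}$. On the other hand, $\partial_sx_k$ stays bounded as $\eta\to0$, and it vanishes off the layers. Hence
\[
q:=\partial_sx_k/\partial_s\Psi=o(1)
\]
uniformly.

The map $s\mapsto\Psi$ is a diffeomorphism of $\R$. At fixed $\Psi$, the derivative of $x_k$ with respect to $z_k$ is $\partial_kx_k-q\partial_k\Psi=1+o(1)$. Thus $x=U(z,w)$ defines moving coordinates. Only the components $k$ and $k+1$ of the slope can be nonzero, and they satisfy
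\[
(\partial_kx_k-q\partial_k\Psi)\sigma_k=q\partial_w\Psi-\partial_wx_k,\qquad
(\partial_s\Psi)\,\sigma_{k+1}=-\partial_w\Psi-(\partial_k\Psi)\sigma_k .
\]
Therefore $\sigma_U=O(\lambda)+o(1)$.

\emph{Step 5: the perturbed family.} Let $\tilde X_j=X_j$ for $j\ne k-1,k$. If $k>1$, let
\[
\tilde X_{k-1}=X_{k-1}(z_1,\dots,z_{k-1},x_k).
\]
This change is $o(1)$. Its effect on the derivative of $x_k$ is also $o(1)$, since $\partial_{k-1}x_k$ stays bounded as $\eta\to0$. Finally, determine $\tilde X_k$ from
\[
\tilde Xx_k=A(x)+M\chi(x)\sin\Psi,
\]
which is possible because $\partial_kx_k=1+o(1)$. By \eqref{stair}, replacing $z$ by $x$ in $A$ and in $M\chi$ costs $O(M\delta)+o(1)$. Together with \eqref{almost}, this gives $\tilde X_k-X_k=O(\lambda)+o(1)$.

The family $U_*\tilde X$ has the stated form. The bounds \eqref{small} hold when $\lambda$ is small, $\tau$ is chosen as in Step 2, and $\eta$ is small.
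\end{proof}

For $k=m-1$, the functions $A$ and $\chi$ may depend on all of $z$. This gives the following consequence.

\begin{corollary}\label{safe}
Let $m\ge2$ and let $X_1,\dots,X_{m-2}$ be triangular. Suppose that for every $z$, either $X_{m-1}(z,\cdot)$ is constant, or $(X_j(z,w))_{j\ne m-1}\ne0$ for all $w\in I$. Then $X$ reduces to $\mathcal T$.
\end{corollary}

\begin{proof}
Put $A=X_{m-1}(\cdot,0)$ and $B=X_{m-1}-A$. The set $Z$ of points $z$ at which $(X_j)_{j\ne m-1}$ vanishes for some $w\in I$ is closed, and $B=0$ on $Z\times I$. Choose $\chi\in C_c^\infty(\R^m\setminus Z)$, with values in $[0,1]$, equal to $1$ on the compact set $\{z\in K:\max_w|B|\ge\varepsilon\}$. Replacing $B$ by $\chi B$ changes $X$ by less than $\varepsilon$ on $K\times I$. Now apply Lemma \ref{link} with $k=m-1$.
\end{proof}

\subsection{Systems of Dimension at Least Four}

The normal form \eqref{nf} will let us apply Lemma \ref{link} to the first $m-2$ equations. For the next equation, condition (iii) may fail at $w=0$. The sine in equation $m-2$ confines this failure to a discrete set of hyperplanes, where it can be repaired. This is where $m\ge3$ is needed.

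\begin{lemma}\label{last}
Let $m\ge3$. Suppose that $X_1,\dots,X_{m-2}$ are triangular, that $X_{m-2}=M\sin(Nz_{m-1})$ with $M,N>0$, and that $X_m=w$. Then $X$ reduces to $\mathcal T$.
\end{lemma}

\begin{proof}
By Lemma \ref{trans}, it suffices to reduce $X$ to the class in Corollary \ref{safe}. Write $z=(p,s,y)\in\R^{m-2}\times\R\times\R$, and let $P(p,s)=(X_1,\dots,X_{m-2})$. Note that $P=0$ implies $s\in(\pi/N)\mathbb Z$.

Choose $R$ with $K\subset(-R,R)^m$. After a change that is arbitrarily small on $K\times I$, we may assume that
\[
X_{m-1}=A(z)+w\,b_+(z,w)+w\,b_-(z,w),
\]
with the following properties. The smooth function $b_\pm$ has compact support in $(-R,R)^m\times\{\pm w\ge\delta\}$, for some $\delta\in(0,r)$. The function $A$ is a polynomial, and $A(p,s,\cdot)\not\equiv0$ for every $(p,s)$. The last property is obtained by adding a small multiple of a high power of $y$. Put
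\[
\Gamma=(\pi/N)\mathbb Z\cap[-R,R],\qquad
\Omega=\{(p,y):A(p,c,y)\ne0\text{ for all }c\in\Gamma\}.
\]
The set $\Omega$ is open, and for each $p$ it omits only finitely many $y$.

\emph{Step 1: two disjoint weights.} Divide $[-R,R]$ into intervals $I_l$ of a small length $\kappa$. We construct $\mu_+,\mu_-\in C_c^\infty(\Omega)$ with disjoint supports such that
\begin{equation}\label{mu}
\Bigl|\int_{-R}^y(\mu_\pm(p,t)-1)\,dt\Bigr|\le\kappa\qquad\text{for }(p,y)\in[-R,R]^{m-1}.
\end{equation}
Cover $[-R,R]^{m-2}$ by finitely many open sets $O_\alpha$ such that each $I_l$ contains an open interval $J_{\alpha l}$ with $O_\alpha\times J_{\alpha l}\subset\Omega$. Choose smooth functions $\nu^\pm_{\alpha l}\ge0$ of integral $\kappa$, supported in $J_{\alpha l}$, with all the supports pairwise disjoint. If $\rho_\alpha$ is a partition of unity on the cube subordinate to the cover, then
\[
\mu_\pm=\sum_{\alpha,l}\rho_\alpha(p)\nu^\pm_{\alpha l}(y)
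\]
has integral $\kappa$ over each $I_l$. This proves \eqref{mu}.

\emph{Step 2: separating the two signs of $w$.} Define
\[
\Theta(z,w)=\sum_\pm\int_{-R}^y(\mu_\pm(p,t)-1)\,b_\pm(p,s,t,w)\,dt .
\]
By \eqref{mu} and integration by parts, $\Theta$, $\partial_s\Theta$ and $\partial_w\Theta$ are uniformly $O(\kappa)$. Replacing $s$ by $s'=s+\Theta$ therefore gives moving coordinates of slope $O(\kappa)$. Since $\Theta=0$ for $|s|\ge R$, they preserve the slab $|s|<R$. Consider the family
\[
\dot p=P(p,s'),\qquad
\dot s=\frac{A(p,s',y)+wb_++wb_-}{1+\partial_s\Theta},\qquad
\dot y=w .
\]
It differs from $X$ by $O(\kappa)$ on $K\times I$, and along it
\[
\dot s'=A(p,s',y)+w\mu_+b_++w\mu_-b_-+P(p,s')\cdot\nabla_p\Theta .
\]
Pass to the new coordinates and drop the prime. Let $S_\pm$ be the set of $z$ with $s\in\Gamma$ and $(p,y)\in\supp\mu_\pm$. These two sets are compact and disjoint, and $A$ has no zero on them. At every point where $P=0$, the last formula shows that
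\begin{equation}\label{cases}
\begin{aligned}
&\dot s=A(z)\quad\text{for all }w,&&\text{if }z\notin S_+\cup S_-,\\
&\dot s=A(z)\quad\text{for }\pm w\le\delta,&&\text{if }z\in S_\pm .
\end{aligned}
\end{equation}

\emph{Step 3: keeping the last coordinate in motion.} Choose a smooth function $\beta$ on $I$ with $\beta(w)=0$ for $w\ge\delta$ and $w+\beta(w)>0$ everywhere. Choose $\psi_\pm\in C_c^\infty(\R^m)$ equal to $1/A$ on $S_\pm$ and to $0$ on $S_\mp$. Put
\[
\gamma=\psi_+\beta(w)-\psi_-\beta(-w),\qquad y'=y+\gamma\,\frac{\sin Ls}{L},
\]
where $L$ is a large integer multiple of $2N$. Replacing $y$ by $y'$ gives moving coordinates whose slope tends to zero as $L\to\infty$. The equation $\dot p=P(p,s)$ is unchanged.

The hyperplanes $s\in(\pi/N)\mathbb Z$ are fixed pointwise, and on them $\dot y'=w+\gamma\dot s$. Consider a point where $P=0$. By \eqref{cases}, for all $w\in I$,
\[
\dot y'=w+\beta(w)>0\quad\text{on }S_+,\qquad \dot y'=w-\beta(-w)<0\quad\text{on }S_- .
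\]
If the point lies in neither set, $\dot s$ is independent of $w$. At all remaining points, $P\ne0$. The hypothesis of Corollary \ref{safe} therefore holds everywhere.
\end{proof}

\begin{theorem}\label{high}
Let $n\ge4$. Every smooth system \eqref{sys} with $F(0)=0$ and a controllable linearization at the origin is locally approximable.
\end{theorem}

\begin{proof}
For $1\le k\le m-1$, let $\mathcal P_k$ be the class of families such that
\begin{enumerate}
\item[(a)] $X_i=M_i\sin(N_iz_{i+1})$ for $i<k$, with $M_i,N_i>0$;
\item[(b)] $X_j(z,0)\ne0$ whenever $z_j\ne0$, for $k<j<m$;
\item[(c)] $X_m=w$.
\end{enumerate}
Apply Lemma \ref{normal}. Extend $a_j$ and $h_j$ from a small neighborhood of the origin, keeping $a_j$ positive. This gives a family in $\mathcal P_1$.

Let $X\in\mathcal P_k$ with $k\le m-2$. By (b) and (c), $(X_{k+1},X_m)\ne0$ whenever $z_{k+1}\ne0$. Hence Lemma \ref{link} applies with $A=0$, $\chi=1$ and $B=X_k$. It changes neither $w$ nor the coordinates and components of index greater than $k+1$. So $X$ reduces to $\mathcal P_{k+1}$.

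Since $m\ge3$, Lemma \ref{last} reduces every member of $\mathcal P_{m-1}$ to $\mathcal T$. Lemma \ref{trans} completes the proof.
\end{proof}

\begin{example}
The ball and beam system of \cite{HSK} is
\[
\dot\xi_1=\xi_2,\qquad\dot\xi_2=a\xi_1\xi_4^2-b\sin\xi_3,\qquad\dot\xi_3=\xi_4,\qquad\dot\xi_4=u,
\]
with $a,b>0$. It violates \eqref{inv} wherever $\xi_1\ne0$, so it is not equivalent to \eqref{tri} on any open set. Its linearization at the origin is controllable. By Theorem \ref{high}, it is locally approximable.
\end{example}

\section{Three-dimensional Systems}

Let $n=3$. The points near the origin where $F$ is a multiple of $G$ form a curve. They are the equilibria for constant inputs. The short integral curves of $G$ through these points form a surface, which we denote by $\Sigma$. In the coordinates of Lemma \ref{normal},
\begin{equation}\label{nf3}
X=\bigl(-a(z_2)z_1+w\,h(z,w),\ w\bigr),\qquad\Sigma=\{z_1=0\},
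\end{equation}
and controllability gives $h(0)\ne0$.

\subsection{The Planar Quotient}

We use two classical topological facts.

(D) If continuous maps converge uniformly to a map with a nondegenerate zero, then eventually they have zeros that converge to it. This follows from the Brouwer degree.

(P) Let $\omega$ be a smooth nowhere zero $1$-form on a planar disc. Then no closed piecewise smooth curve satisfies $\omega(\dot\gamma)>0$ everywhere, one-sided derivatives included.

To verify (P), note that such a curve is locally injective, so it contains a simple closed curve. The corners can be rounded while keeping $\omega(\dot\gamma)>0$. A nowhere zero field spanning $\ker\omega$ would then be transverse to a Jordan curve, contrary to the Poincar\'e--Hopf theorem. By (P), the orbits of a nowhere zero field on a disc are simple. Likewise, orbits of two everywhere independent fields on a disc meet at most once.

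\begin{lemma}\label{quot}
Let $m=2$. Suppose that a sequence of systems, lower triangular on $[-2r,2r]^3$, converges uniformly there to \eqref{red}. Let $D$ be the closed disc $|z|\le r$, and let $I=[-r,r]$. Every sufficiently late term determines smooth fields $Y_w$ on $D$, depending smoothly on $w\in I$, and smooth functions $y_1,y_2$ on $D$, with the following properties.
\begin{enumerate}
\item[(i)] The flow of $Y_w$ converges uniformly to that of $X(\cdot,w)$ near any compact orbit segment in the interior of $D$.
\item[(ii)] The zeros of $(z,w)\mapsto Y_w(z)$ are those of a map that converges uniformly to $X$.
\item[(iii)] $dy_1\ne0$, and $dy_1(Y_w)=y_2$ for all $w$. Hence $\{Y_w(z):w\in I\}$ is a segment, possibly a point.
\item[(iv)] If the term is regular, then $dy_1\wedge dy_2\ne0$, and $dy_2(Y_w(z))$ is strictly monotone in $w$.
\end{enumerate}
\end{lemma}

\begin{proof}
The orbit of $\tilde G$ through $(z,0)$ is a graph $w\mapsto(\Pi_w(z),w)$. Each $\Pi_w$ is a diffeomorphism onto its image, and it converges uniformly to the identity along the sequence. Subtract a multiple of $\tilde G$ from $\tilde F$ to obtain a field $(\tilde X,0)$. Then $\tilde X\to X$ uniformly.

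Let $Y_w$ be the pullback of $\tilde X(\cdot,w)$ by $\Pi_w$. Gronwall's inequality, with the Lipschitz constant of $X$, gives (i). The map $\tilde X(\Pi_w(z),w)$ gives (ii).

The functions $x_1$ and $x_2$ are constant along $\tilde G$, and they restrict to local coordinates on the plane $w=0$. Let $y_1$ and $y_2$ be the restrictions of $x_1$ and $f_1(x_1,x_2)$ to this plane. Then $dy_1(Y_w)=y_2$. The vectors $Y_w(z)$ thus form a compact connected subset of a line, which proves (iii).

Finally, $dy_2(Y_w(z))$ is the value of $f_1\partial_1f_1+f_2\partial_2f_1$ at $(\Pi_w(z),w)$. The derivative of this function along $\tilde G$ is $g_3\,\partial_2f_1\,\partial_3f_2$. This proves (iv).
\end{proof}

\subsection{A Necessary and Sufficient Condition}

\begin{theorem}\label{three}
Let $n=3$, let $F(0)=0$, and let the linearization at the origin be controllable. System \eqref{sys} is locally approximable if and only if \eqref{inv} holds at all points of $\Sigma$ near the origin.
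\end{theorem}

\begin{proof}
The validity of \eqref{inv} at a point is invariant under feedback. For \eqref{nf3}, it reads $\partial_w^2X_1=0$. The condition of the theorem therefore says that $h(0,z_2,w)$ is independent of $w$ near the origin.

\emph{Sufficiency.} Under this condition, the function
\[
\zeta=\int_0^{z_2}h(0,t,0)\,dt-z_1
\]
satisfies $X\zeta=z_1c$ for a smooth function $c$ with $c(0)=a(0)>0$. Since $h(0)\ne0$, we may take $(\zeta,z_1,X_1)$ as the new $(z_1,z_2,w)$. This gives
\begin{equation}\label{sign}
X=\bigl(z_2\,c(z,w),\ w\bigr).
\end{equation}
Shrink the neighborhood, and extend $c$ to $\R^2\times I$ so that $c_0\le c\le2c_0$ for a constant $c_0>0$.

Use a cutoff in $z_2$ to replace $c$ by a function $\tilde c\ge c_0$ that equals $c_0$ for $|z_2|\le\delta$ and equals $c$ for $|z_2|\ge2\delta$. This changes $X$ by $O(\delta)$. Now use the coordinates $(z_1,Lz_1+z_2)$ with $Lc_0\delta>r$. Where $|z_2|\le\delta$, the first component of the family is independent of $w$. Elsewhere, the second component $Lz_2\tilde c+w$ is nonzero for every $w\in I$. Corollary \ref{safe} and Lemma \ref{trans} give the result.

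\emph{Necessity.} Suppose that the system is locally approximable but the condition fails. Apply Lemma \ref{quot} in the coordinates \eqref{nf3}, with $r$ small. There is an interior point $z^*=(0,z_2^*)$ of $D$ at which $h(z^*,\cdot)$ is nonconstant on $I$. Choose $w_1<0<w_2$ with $h(z^*,w_1)\ne h(z^*,w_2)$, and put $w_3=0$.

The segment from $X(z^*,w_1)$ to $X(z^*,w_2)$ crosses the first axis at a point $(d,0)$ with $d\ne0$. Take $z^\circ=(z_1^\circ,z_2^*)$, where $z_1^\circ$ is small and has the sign of $d$. Since $X(z^\circ,0)=(-az_1^\circ,0)$, the origin lies in the interior of the triangle with vertices $V_i=X(z^\circ,w_i)$.

Let $\Delta\subset D$ be a closed disc about $z^\circ$ that misses $\{z_1=0\}$. The family $X$ has no zero on $\Delta\times I$. By (ii) and (iii), for late terms of the sequence, the segments $\{Y_w(z):w\in I\}$ with $z\in\Delta$ do not contain $0$. Separation and a partition of unity give a smooth $1$-form $\omega$ on $\Delta$ with $\omega(Y_w)>0$ for all $w$.

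Starting at $z^\circ$, follow the three fields $X(\cdot,w_i)$ for times $t_i$. The endpoint is
\[
z^\circ+t_1V_1+t_2V_2+t_3V_3+O(|t|^2).
\]
Fix a small $t_3>0$. By the implicit function theorem, this path closes in the interior of $\Delta$ for some $t_1,t_2>0$, and the solution $(t_1,t_2)$ is nondegenerate. By (i) and (D), a corresponding path of the fields $Y_{w_i}$ also closes, with positive times. This contradicts (P).
\end{proof}

\subsection{Approximation by Regular Forms}

\begin{theorem}\label{rigid}
Let $n=3$, let $F(0)=0$, and let the linearization at the origin be controllable. Suppose that, on a compact neighborhood $Q$ of the origin, \eqref{sys} is a uniform limit of systems that are lower triangular and regular on $Q$. Then it is feedback linearizable near the origin.
\end{theorem}

\begin{proof}
By Theorem \ref{three} and its proof, we may use the form \eqref{sign}. Apply Lemma \ref{quot}, with $r$ so small that $c_0\le c\le2c_0$ and that $w/c(z,w)$ is strictly increasing in $w$. Let $\Delta$ be a closed disc in $\{z_2\ne0\}$, sufficiently close to the origin.

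\emph{Step 1: for late terms, $y_2$ has no zero in $\Delta$.} Otherwise, along a subsequence, there are zeros $\zeta$ of $y_2$ that converge to some $z^\circ\in\Delta$.

The orbits of $X(\cdot,\pm r)$ are graphs over $z_2$, with $dz_1/dz_2=\pm z_2c/r$. Take the orbit for $-r$ through $z^\circ$, and the orbit for $r$ that meets it at $z_2=2z_2^\circ$. The derivative of the difference of these two graphs is $z_2$ times a factor in $[2c_0/r,4c_0/r]$. They therefore meet exactly once more, on the other side of $z_2=0$, and both crossings are transverse. The two arcs between the crossings form a simple closed trajectory through $z^\circ$. It crosses $z_2=0$ twice.

By (i) and (D), the orbit of $Y_{-r}$ through $\zeta$ meets a corresponding orbit of $Y_r$ near both crossings. Taking the first intersection on each side of $\zeta$ gives a simple closed trajectory $\gamma$ through $\zeta$. Near its two corners, the segments in (iii) do not contain $0$.

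In the coframe $(dy_1,dy_2)$, the tangent vector of $\gamma$ is $(y_2,\dot y_2)$. Complete it at each corner by the straight segment between the two tangent vectors. The resulting loop avoids $0$. The coframe is defined on the whole disc, so the theorem of turning tangents shows that this loop has winding number $\pm1$. Whenever $y_2=0$, the loop crosses the vertical axis clockwise, because its second entry is the derivative of its first. Thus $y_2$ has exactly two zeros on $\gamma$.

On either arc $z(t)$ of the limiting trajectory, the map $(t,w)\mapsto X(z(t),w)$ has a nondegenerate zero where $z_2=w=0$. By (ii) and (D), some $Y_w$ vanishes at a nearby point of $\gamma$. By (iii), $y_2=0$ there. These two points and $\zeta$ are three distinct zeros of $y_2$ on $\gamma$, a contradiction.

\emph{Step 2: $c$ is affine in $w$.} For late terms, $\omega=dy_1/y_2$ is defined on $\Delta$. By (iii) and (iv), $\omega(Y_w)=1$, the form $d\omega$ has no zero, and $Y_w$ and $Y_{w'}$ are independent whenever $w\ne w'$.

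Let $z^\circ$ be the center of $\Delta$, and suppose that $c(z^\circ,\cdot)$ is not affine. Choose $w_1<w_2<w_3$ such that the points $V_i=X(z^\circ,w_i)$ are not collinear. Since $w/c$ is increasing, we have
\[
V_2=\alpha V_1+\beta V_3,\qquad\alpha,\beta>0,\qquad\alpha+\beta\ne1 .
\]
Follow $Y_{w_2}$ from $z^\circ$ for a small fixed time $t$. By the implicit function theorem for $X$, together with (i) and (D), the same endpoint is reached by following $Y_{w_1}$ and then $Y_{w_3}$. It is also reached by following them in the opposite order. Each of these two routes takes time $(\alpha+\beta)t+O(t^2)+o(1)$, where $o(1)$ refers to the sequence.

Close each route by returning along the orbit of $Y_{w_2}$. The two triangles so obtained are simple by (P). They have opposite orientations, because their limits do. By Stokes' theorem, the integrals of $\omega$ around them have opposite signs. But $\omega(Y_w)=1$, so both integrals equal
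\[
(\alpha+\beta-1)t+O(t^2)+o(1).
\]
For small $t$ and late terms, this is a contradiction.

Hence $c(z,\cdot)$ is affine for all small $z$ with $z_2\ne0$, and by continuity for all small $z$. So \eqref{inv} holds near the origin. In dimension three, this and controllability of the linearization imply feedback linearizability \cite{JR,HSM}.
\end{proof}

\begin{example}
Consider
\[
\dot\xi_1=\xi_2+k(\xi_2)\,\xi_3^2,\qquad\dot\xi_2=\xi_3,\qquad\dot\xi_3=u .
\]
Here $\Sigma=\{\xi_2=0\}$, and \eqref{inv} holds exactly where $k=0$. For $k=\xi_2$, the system is not equivalent to \eqref{tri}. It is locally approximable, but only by forms with singular points. For $k=1$, it is not locally approximable. By Theorem \ref{high}, it becomes so after one integrator is added at the input.
\end{example}

\section{Types of the Approximating Forms}

We recall the finer of the two classifications in \cite{ZS}. For multi-indices of the same length, write $\alpha\preceq\beta$ if
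\[
\alpha_1+\dots+\alpha_j\le\beta_1+\dots+\beta_j\quad\text{for every }j .
\]
Among the exponents in the Taylor series of $f_i$ at the origin, keep those with $\alpha_{i+1}\ge1$. Let $E^i$ be the set of their minimal elements. The \emph{type} of \eqref{tri} is $[\![E^1,\dots,E^{n-1}]\!]$.

Below, $E^i$ may be any nonempty finite set of pairwise incomparable multi-indices $(\alpha_1,\dots,\alpha_{i+1})$ with $\alpha_{i+1}\ge1$. We say that the type has \emph{finite order} if every $E^i$ contains a multi-index $(0,\dots,0,p_i)$. This includes the types of all $p$-normal forms.

\begin{theorem}\label{types}
Suppose that \eqref{sys}, with $F(0)=0$ and a controllable linearization, is approximable on $Q$. Let $Q'$ be a compact neighborhood of the origin contained in the interior of $Q$. Then, for every type, the approximating systems on $Q'$ can be chosen so that $\tilde F(0)=0$, $T(0)=0$, and \eqref{tri} has that type at the origin. If the type has finite order, then $T$, $f_1,\dots,f_n$ and $g_n$ can also be chosen polynomial.
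\end{theorem}

\begin{proof}
By controllability, $(\xi,u)\mapsto F(\xi)+uG(\xi)$ is a submersion at $(0,0)$. Apply (D) on an $n$-dimensional subspace on which its derivative is invertible. This gives points $(\xi_*,u_*)$, tending to zero with $\varepsilon$, such that $\tilde F(\xi_*)+u_*\tilde G(\xi_*)=0$.

Replace $(\tilde F,\tilde G)$ by $(\tilde F+u_*\tilde G,\tilde G)(\cdot+\xi_*)$, and translate the chart accordingly. The new systems are lower triangular on $Q'$ and still converge uniformly there. We may therefore assume that $T(0)=0$ and $f_i(0)=0$ for all $i$.

Once $T$ is fixed, uniformly small changes of the $f_i$ and of $g_n$ on $T(Q')$ produce uniformly small changes of $(\tilde F,\tilde G)$. For $i<n$, put $P_i=\sum_{\alpha\in E^i}x^\alpha$. Replace $f_i$ by $f_i+\chi_i(P_i-f_i)$, where $\chi_i:\R^{i+1}\to[0,1]$ is a cutoff with small support that equals $1$ near the origin. The change is small because $f_i(0)=P_i(0)=0$. It gives the prescribed type.

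Now suppose that the type has finite order. Choose $d$ larger than the degree of every $P_i$. By the Stone--Weierstrass theorem, $f_i-P_i$ can be approximated uniformly on compact sets by a polynomial $R_i(x_1,\dots,x_{i+1})$ whose monomials all have degree at least $d$. Every exponent $\beta$ of $R_i$ satisfies $(0,\dots,0,p_i)\preceq\beta$, and its degree is too large for it to precede an element of $E^i$. So the polynomials $P_i+R_i$ give the prescribed type.

Approximate $f_n$ and $g_n$ by polynomials, keeping $f_n(0)=0$. Finally, approximate $T$ by a polynomial map that fixes the origin, in the $C^1$ norm on a compact neighborhood of $Q'$. A sufficiently close approximation is still an embedding near $Q'$. Pulling back \eqref{tri} by it changes the vector fields arbitrarily little.
\end{proof}

\begin{corollary}\label{flat}
Let $n\ge4$, let $F(0)=0$, and let the linearization at the origin be controllable. On a fixed neighborhood of the origin, \eqref{sys} is a uniform limit of real-analytic flat systems. Each of them has a polynomial function that is a linearizing output at every point of the neighborhood outside an algebraic set. This set does not contain the origin.
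\end{corollary}

\begin{proof}
Apply Theorems \ref{high} and \ref{types} with $E^i=\{(0,\dots,0,1)\}$. The output $x_1=T_1(\xi)$ has relative degree $n$ wherever
\[
\prod_{i<n}\frac{\partial f_i}{\partial x_{i+1}}(T(\xi))\ne0 .
\]
This product is a polynomial in $\xi$, and it is nonzero at the origin.
\end{proof}

\section{Conclusion}

We have determined, in every dimension, which single-input systems are uniform limits of lower triangular forms near a linearly controllable equilibrium. From dimension four on, none of the integrability conditions for exact equivalence survives uniform approximation. In dimension three, the involutivity condition survives exactly on one surface. The type at the equilibrium places no further restriction on the limit.

The results concern vector fields and open-loop trajectories. The derivatives of the charts are not bounded as the error tends to zero, so we do not claim that a feedback designed for an approximating form works for the original system. Our approximating forms also have singular points. Whether these can be avoided when $n\ge4$ is not decided here.

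\end{document}
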